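\documentclass[9pt,final,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\title{Minimum-Time Extremals between Thermal States of the Quantum Parametric Oscillator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Stefanatos' theorem on the form and duration of the minimum-time extremals that cool a quantum parametric oscillator from one thermal state to another, when its frequency is confined to a bounded positive interval containing the initial and final values. The state and the costate are merged into one linear oscillator in the plane, and the control switches whenever this oscillator crosses a coordinate axis. Both transcendental equations of the theorem then say that the energy of one coordinate grows in geometric progression. We also show that every root of these equations, in its stated interval, gives an extremal.
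\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{asily} Ermakov observed in 1880 that the nonlinear equation $\ddot b+u(t)b=1/b^3$ can be integrated with the help of the linear equation $\ddot z+u(t)z=0$ \cite{Ermakov}. Pinney later wrote its general solution in terms of two solutions of the linear equation \cite{Pinney}. Eliezer and Gray supplied the mechanical explanation: $b$ is the distance from the origin of a planar oscillator with unit angular momentum \cite{Eliezer}. Today Ermakov's equation is a standard tool of quantum control, because it governs the width of a thermal cloud in a harmonic trap of variable stiffness $u(t)$ \cite{Chen10}.

How quickly such a trap can be opened, if the cloud must end in equilibrium, was asked by Salamon, Hoffmann, Rezek and Kosloff \cite{Salamon09}, who proposed a bang-bang protocol with one intermediate switching. Stefanatos, Sch\"attler and Li \cite{SSL11} treated traps that may become expulsive, and found optimal spirals with an even number of switchings. These were later seen numerically for positive stiffness too \cite{Boldt16}. For positive stiffness, Stefanatos \cite{S16} determined all the extremals, among them a new family with three or more switchings, odd in number. He expressed their durations through the roots of two transcendental equations. His theorem has since been adapted to a target of fixed energy \cite{S16b} and applied to the unattainability of absolute zero \cite{S17}.

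The proof in \cite{S16} shortens the method of \cite{SSL11} and is the simplest that we know of. Abnormal extremals are first excluded by a phase-plane argument. The time between switchings is computed from conjugate points of bang-bang controls, by summing a series of Lie brackets. A symmetry argument then places the switching points on two lines. Finally, a recursion for these points is solved and its spurious branches are discarded, separately for each family.

In the present article we replace these steps with one observation. The planar oscillator of \cite{Eliezer} is determined by the state only up to a rotation, and \emph{the costate amounts to a choice of this rotation}. With this choice, the switching function is the product of the two Cartesian coordinates. The theorem, with all its formulas, follows by keeping track of the energies of these two coordinates. Lie brackets and conjugate points are not needed, normality comes out of the argument, and one identity gives the equations of both families. The maximum principle is the only result that we quote.

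The planar picture itself is classical. Closest to our use of it, Hoffmann, Andresen and Salamon \cite{Hoffmann13} showed in this control setting that two classical oscillators can represent any ensemble. What we add is the identification of the costate with the polar angle, and the proof built on it.

Section~\ref{sec:formulation} recalls the problem and Section~\ref{sec:solution} contains the proof. Section~\ref{sec:examples} gives two examples, the second of which shows that the roots need not be unique. Section~\ref{sec:conclusion} sums up.

\section{Formulation of the Minimum-Time Problem}
\label{sec:formulation}

We recall the reduction made in \cite{S16}. The trap frequency $\omega(t)$ is to be lowered from $\omega_0$ to $\omega_f$. Measure time in units of $1/\omega_0$ and put $u=\omega^2/\omega_0^2$ and $\gamma=\sqrt{\omega_0/\omega_f}>1$. If $\hat r,\hat v$ are the position and velocity operators, the moments $m_1=\langle\hat r^2\rangle$, $m_2=\langle\hat v^2\rangle$ and $m_3=\langle\hat r\hat v+\hat v\hat r\rangle/2$ obey
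\[
\dot m_1=2m_3,\qquad \dot m_2=-2um_3,\qquad \dot m_3=m_2-um_1 .
\]
Scale them so that the initial thermal state is $(1,1,0)$. Then $m_1m_2-m_3^2=1$ at all times, and the substitution $m_1=x_1^2$, $m_3=x_1x_2$, with $x_1>0$, gives
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=-ux_1+\frac{1}{x_1^3}.
\end{equation}
Equilibrium at frequency $\omega_f$ requires $m_3=0$ and $m_2=m_1/\gamma^4$, that is, $x=(\gamma,0)$. The frequency may jump at the initial and final times, so no boundary conditions are imposed on $u$.

\begin{prob}
\label{problem}
Suppose that
\begin{equation}
\label{bounds}
\gamma>1,\qquad 0<u_1<1/\gamma^2,\qquad 1\leq u_2<\infty .
\end{equation}
Among measurable controls with values in $[u_1,u_2]$ that steer (\ref{system}) from $(1,0)$ to $(\gamma,0)$, find one of least duration $T$.
\end{prob}

In \cite{S16} it is assumed that $0<u_1\leq1/\gamma^4$, so that $\omega_f$ is an allowed frequency. This case is contained in (\ref{bounds}).

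\section{Optimal Solution}
\label{sec:solution}

The control Hamiltonian of (\ref{system}) and the adjoint equations are
\begin{gather}
H=\lambda_0+\lambda_1x_2+\lambda_2\left(\frac{1}{x_1^3}-ux_1\right),\nonumber\\
\label{adjoint}
\dot\lambda_1=\left(u+\frac{3}{x_1^4}\right)\lambda_2,\qquad \dot\lambda_2=-\lambda_1 .
\end{gather}

\begin{theorem}[Maximum principle \cite{Pontryagin}]
If $(x,u)$ is time-optimal, there are a constant $\lambda_0\leq0$ and a nonzero solution $\lambda=(\lambda_1,\lambda_2)$ of (\ref{adjoint}) such that, for almost every $t$, the value $u(t)$ maximizes $H$ over $[u_1,u_2]$ and the maximum equals zero.
\end{theorem}

Any controlled trajectory that admits such multipliers is an \emph{extremal}. It is \emph{normal} if $\lambda_0\neq0$. Controls that agree almost everywhere are identified.

\begin{mydef}
A \emph{lift} of a controlled trajectory is a curve
\[
z=p+iq=x_1e^{i\theta},\qquad \dot\theta=1/x_1^2,
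\]
where the initial angle $\theta(0)$ is arbitrary.
\end{mydef}

Differentiation gives $\dot z=(x_2+i/x_1)e^{i\theta}$ and then $\ddot z=(\dot x_2-1/x_1^3)e^{i\theta}$. Hence every lift satisfies
\begin{gather}
\label{linear}
\ddot z+uz=0,\qquad p\dot p+q\dot q=x_1x_2,\qquad p\dot q-q\dot p=1,\\
\label{square}
\dot z^2+uz^2=\left(x_2^2+ux_1^2-\frac{1}{x_1^2}+\frac{2ix_2}{x_1}\right)e^{2i\theta}.
\end{gather}

\begin{prop}[Main technical point]
\label{prop:rule}
A controlled trajectory is an extremal if and only if it has a lift for which
\begin{equation}
\label{rule}
u=u_1\ \text{ where } pq<0,\qquad u=u_2\ \text{ where } pq>0,
\end{equation}
and $\sigma=\dot p\dot q+upq$ is nonnegative. Under (\ref{rule}), $\sigma$ is constant.
\end{prop}

\begin{IEEEproof}
Make the invertible change of costate variables
\[
a=\lambda_1x_1+\lambda_2x_2,\qquad b=-2\lambda_2/x_1 .
\]
By (\ref{system}), it turns (\ref{adjoint}) into
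\[
\dot a=\frac{4\lambda_2}{x_1^3}=-\frac{2b}{x_1^2},\qquad \dot b=\frac{2a}{x_1^2}.
\]
So $a+ib$ rotates with angular velocity $2/x_1^2$. Up to a positive constant factor, the nonzero solutions of (\ref{adjoint}) are therefore exactly
\[
a+ib=e^{2i\theta},
\]
where $\theta$ is the angle of a lift. For such a solution, half the imaginary part of (\ref{square}) reads
\[
\dot p\dot q+upq=\frac b2\left(x_2^2+ux_1^2-\frac1{x_1^2}\right)+\frac{ax_2}{x_1}=H-\lambda_0,
\]
identically in $u$. Thus maximizing $H$ means (\ref{rule}), and $H=0$ means $\sigma=-\lambda_0$.

Since $pq=\frac12x_1^2\sin2\theta$ and $\theta$ increases strictly, a control obeying (\ref{rule}) has finitely many switchings on $[0,T]$. Between them $\dot\sigma=0$ by (\ref{linear}). At a switching $pq=0$, so $\sigma$ does not jump.
\end{IEEEproof}

From now on an extremal is taken together with such a lift, and
\[
s=\sigma^2,\qquad \rho=\frac{s+u_2}{s+u_1}>1 .
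\]
As in \cite{S16}, a maximal arc with $u=u_1$ is an $X$-segment, and one with $u=u_2$ is a $Y$-segment. By (\ref{rule}), the lift of a segment stays in one closed quadrant. Since $z$ turns counterclockwise, \emph{the $XY$ junctions are the zeros of $q$ in $(0,T)$, and the $YX$ junctions are the zeros of $p$}. We follow the energies
\[
P=\dot p^2+up^2,\qquad Q=\dot q^2+uq^2 ,
\]
which are constant on each segment.

\begin{lem}[Energies and inter-switching times]
\label{lem:energies}
On each segment of an extremal,
\begin{equation}
\label{product}
PQ=s+u,\qquad P+Q=x_2^2+ux_1^2+1/x_1^2 .
\end{equation}
At an $XY$ junction, $x_2/x_1=\sigma$, $Q=1/x_1^2$ is unchanged, and $P$ is multiplied by $\rho$. At a $YX$ junction, $x_2/x_1=-\sigma$, $P=1/x_1^2$ is unchanged, and $Q$ is divided by $\rho$. An $X$- or $Y$-segment between two junctions lasts, respectively,
\begin{align}
\label{TX}
T_X&=\frac{1}{2\sqrt{u_1}}\cos^{-1}\frac{s-u_1}{s+u_1},\\
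\label{TY}
T_Y&=\frac{1}{2\sqrt{u_2}}\left(2\pi-\cos^{-1}\frac{s-u_2}{s+u_2}\right).
\end{align}
\end{lem}

\begin{IEEEproof}
On a segment, $W_p=\dot p+i\sqrt u\,p$ and $W_q=\dot q+i\sqrt u\,q$ rotate with angular velocity $\sqrt u$, and (\ref{linear}) gives
\begin{equation}
\label{phase}
W_p\overline{W_q}=\sigma+i\sqrt u .
\end{equation}
The squared modulus of (\ref{phase}) is $PQ=s+u$. The sum in (\ref{product}) is $|\dot z|^2+u|z|^2$.

Where $q=0$, (\ref{linear}) gives $\dot q=1/p$, so $\sigma=\dot p/p=x_2/x_1$ and $Q=1/x_1^2$ for either value of $u$. Where $p=0$, it gives $\dot p=-1/q$, so $\sigma=-x_2/x_1$ and $P=1/x_1^2$. In both cases the jump of the other energy follows from $PQ=s+u$.

By (\ref{phase}), $W_p$ leads $W_q$ by the angle $\alpha\in(0,\pi/2]$ with $\cos2\alpha=(s-u)/(s+u)$. An intermediate $X$-segment starts with $W_p$ real and ends when $W_q$ becomes real, after a rotation by $\alpha$. For a $Y$-segment the roles are exchanged and the rotation is $\pi-\alpha$. Dividing by $\sqrt u$ gives (\ref{TX}) and (\ref{TY}).
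\end{IEEEproof}

\begin{lem}[End segments]
\label{lem:axis}
Let a segment of an extremal, with control $u$, contain the point $(\beta,0)$. Let $\theta$ be the angle of the lift there, and put $C=u\beta^2+1/\beta^2$ and $D=u\beta^2-1/\beta^2$. Then
\begin{equation}
\label{axis}
P+Q=C,\qquad P-Q+2i\sigma=De^{2i\theta}.
\end{equation}
In particular $4s\leq D^2=C^2-4u$, and $P,Q$ lie between $u\beta^2$ and $1/\beta^2$. The time $\tau$ between this point and a junction bounding the segment satisfies $2\sqrt u\,\tau\leq\pi$ and
\begin{equation}
\label{endtime}
D\cos(2\sqrt u\,\tau)=\frac{-sC+\epsilon u(P-Q)}{s+u},
\end{equation}
with $\epsilon=1$ for an $XY$ junction and $\epsilon=-1$ for a $YX$ junction.
\end{lem}

\begin{IEEEproof}
Equations (\ref{axis}) are (\ref{product}) and (\ref{square}) at $(\beta,0)$. With time counted from this point, the lift of the segment is
\[
z(t)=e^{i\theta}\left(\beta\cos(\sqrt u\,t)+\frac{i}{\beta\sqrt u}\sin(\sqrt u\,t)\right).
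\]
It has turned through a right angle when $\sqrt u\,|t|=\pi/2$. As it stays in one quadrant, $2\sqrt u\,\tau\leq\pi$. Taking the modulus gives $2ux_1^2-C=D\cos(2\sqrt u\,t)$. Now substitute, from Lemma~\ref{lem:energies}, $x_1^2=P/(s+u)$ at an $XY$ junction and $x_1^2=Q/(s+u)$ at a $YX$ junction.
\end{IEEEproof}

We can now prove the main theorem of \cite{S16}, to which we add the converse. Write
\begin{gather*}
c_k=u_k+1,\qquad R_k=\sqrt{c_k^2-4(s+u_k)}\qquad(k=1,2),\\
c=u_2\gamma^2+1/\gamma^2,\qquad R=\sqrt{c^2-4(s+u_2)} .
\end{gather*}

\begin{theorem}
\label{thm:main}
Assume (\ref{bounds}). Every extremal from $(1,0)$ to $(\gamma,0)$ is normal, has the same value $s$ of $x_2^2/x_1^2$ at all its switching points, and is of one of the following two types. In each type, the upper or the lower signs are taken throughout.

\begin{enumerate}
\item The form is $XY\ldots XY$, with $2n+1$ switchings, $n\geq0$. The number $s$ satisfies
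\begin{equation}
\label{odd}
\frac{c+R}{c_1\pm R_1}=\left(\frac{s+u_2}{s+u_1}\right)^{n+1}
\end{equation}
and $0<s\leq\frac14\min\{(1-u_1)^2,(u_2\gamma^2-1/\gamma^2)^2\}$. The duration is
\[
T^\pm_{2n+1}=T^\pm_{I,1}+n(T_X+T_Y)+T_F .
\]
\item The form is $YXY\ldots XY$, with $2n$ switchings, $n\geq1$. The number $s$ satisfies
\begin{equation}
\label{even}
\frac{c+R}{c_2\mp R_2}=\left(\frac{s+u_2}{s+u_1}\right)^{n}
\end{equation}
and $0<s\leq\frac14(u_2-1)^2$. The duration is
\[
T^\pm_{2n}=T^\pm_{I,2}+nT_X+(n-1)T_Y+T_F .
\]
\end{enumerate}
Here $T_X,T_Y$ are given by (\ref{TX}), (\ref{TY}), and
\begin{align}
\label{TI1}
T^\pm_{I,1}&=\frac1{2\sqrt{u_1}}\cos^{-1}\frac{sc_1\mp u_1R_1}{(s+u_1)\sqrt{c_1^2-4u_1}},\\
\label{TI2}
T^\pm_{I,2}&=\frac1{2\sqrt{u_2}}\cos^{-1}\frac{-sc_2\pm u_2R_2}{(s+u_2)\sqrt{c_2^2-4u_2}},\\
\label{TF}
T_F&=\frac1{2\sqrt{u_2}}\cos^{-1}\frac{-sc+u_2R}{(s+u_2)\sqrt{c^2-4u_2}}.
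\end{align}
Conversely, every root of (\ref{odd}) or (\ref{even}) in the stated interval belongs to an extremal from $(1,0)$ to $(\gamma,0)$ with the corresponding form and duration.
\end{theorem}

\begin{IEEEproof}
Let $u_k$ be the first value of the control. Let $P_0,Q_0$ be the energies on the first segment and $P_T,Q_T$ those on the last. By Lemma~\ref{lem:energies}, $P$ never decreases, $Q$ never increases, and $x_2^2/x_1^2=s$ at every junction.

\emph{Form.} There is at least one switching. Otherwise conservation of $P+Q$ would give $u_k+1=u_k\gamma^2+1/\gamma^2$, that is, $u_k=1/\gamma^2$, contrary to (\ref{bounds}).

By Lemma~\ref{lem:axis}, $P_0$ and $Q_0$ lie between $1$ and $u_k$. If $k=2$, then $P_0\geq1$. If $k=1$, then $Q_0\leq1$, and on the second segment $P=(s+u_2)/Q_0\geq1$. In both cases (\ref{axis}) gives, at the target,
\[
1\leq P_T=u\gamma^2\cos^2\theta+\gamma^{-2}\sin^2\theta .
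\]
Since $u_1\gamma^2<1$ and $\gamma^{-2}<1$, this forces $u=u_2$ and $\cos\theta\neq0$. So the last segment is a $Y$-segment, which leaves the two stated forms. This segment starts at a zero of $q$ and sweeps an angle in $(0,\pi/2]$, so $\sin\theta\neq0$ at the target as well. By (\ref{axis}),
\[
2\sigma=(u_2\gamma^2-\gamma^{-2})\sin2\theta\neq0 .
\]
Thus $s>0$ and $\lambda_0\neq0$. The upper bounds on $s$ come from $4s\leq D^2$ at the two endpoints.

\emph{Equation for $s$.} By (\ref{product}),
\begin{align*}
P_0+Q_0&=c_k, & |P_0-Q_0|&=R_k,\\
P_T+Q_T&=c, & |P_T-Q_T|&=R .
\end{align*}
We claim that $P_T\geq Q_T$. If $k=1$, then $Q_T\leq Q_0\leq1\leq P_T$. If $k=2$ and the claim failed, then $P_0\leq P_T<Q_T\leq Q_0$ would give $R\leq R_2$, whereas $c-c_2=(\gamma^2-1)(u_2-\gamma^{-2})>0$.

Hence $2P_T=c+R$, while $2P_0=c_k+\delta R_k$ for a sign $\delta$. If there are $N$ junctions of type $XY$, Lemma~\ref{lem:energies} gives
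\begin{equation}
\label{growth}
P_T=\rho^NP_0 .
\end{equation}
For $k=1$ we have $N=n+1$, and this is (\ref{odd}) with $\delta=\pm1$. For $k=2$ we have $N=n$, and this is (\ref{even}) with $\delta=\mp1$.

\emph{Duration.} The intermediate segments last $T_X$ or $T_Y$. For the end segments, (\ref{endtime}) gives (\ref{TI1})--(\ref{TF}) on inserting
\[
\begin{array}{l|cccc}
 & C & D & \epsilon & P-Q\\ \hline
\text{first } X & c_1 & -\sqrt{c_1^2-4u_1} & 1 & \pm R_1\\
\text{first } Y & c_2 & \sqrt{c_2^2-4u_2} & -1 & \mp R_2\\
\text{last } Y & c & \sqrt{c^2-4u_2} & 1 & R
\end{array}
\]
Division by $D$ is allowed because $D^2\geq4s>0$.

\emph{Converse.} Given $k$, $N$, $\delta$ and a root $s$, choose $\theta(0)$ so that
\[
(u_k-1)e^{2i\theta(0)}=\delta R_k+2i\sqrt s .
\]
This is possible since $R_k^2+4s=(u_k-1)^2$. Run (\ref{system}) from $(1,0)$, switching according to (\ref{rule}). Each segment ends in finite time, as $p$ and $q$ are sinusoids on it. Initially $pq$ has the sign of $u_k-1$, so the first control is $u_k$. By (\ref{square}) at $t=0$, $\sigma=\sqrt s$ and $P_0-Q_0=\delta R_k$. The trajectory is therefore an extremal, by Proposition~\ref{prop:rule}.

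On the $Y$-segment after the $N$th $XY$ junction, the equation for $s$ gives $P=\rho^NP_0=(c+R)/2$. Then $PQ=s+u_2$ gives $Q=(c-R)/2$. By Lemma~\ref{lem:energies}, $x_2$ changes sign on this segment, so it has an interior point $(\beta,0)$. There (\ref{axis}) gives $C=c$, and also $D>0$ because $\sigma$ and $\sin2\theta$ are positive. Hence
\[
2u_2\beta^2=C+D=c+\sqrt{c^2-4u_2}=2u_2\gamma^2 .
\]
Stopping at this point gives the required extremal.
\end{IEEEproof}

The duration of a time-optimal trajectory is thus the least of the listed times. As in \cite{S16}, it is found by comparing them for the given $\gamma,u_1,u_2$.

\begin{cor}[\cite{S16}]
If (\ref{bounds}) holds with $u_2=1$, every extremal from $(1,0)$ to $(\gamma,0)$ has an odd number of switchings.
\end{cor}

\begin{IEEEproof}
The interval attached to (\ref{even}) is empty.
\end{IEEEproof}

\begin{rem}
\label{rem:unique}
The statement in \cite{S16} refers to ``the solution'' of (\ref{odd}) or (\ref{even}). Uniqueness is not proved there, and the next section shows that it can fail. The symbols $T^\pm_m$ should be read as functions of $s$, evaluated at each root.
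\end{rem}

\section{Examples}
\label{sec:examples}

We first check the formulas on the extremal $XY$. Here $Q$ has the same value on both segments, so $c-c_1=P_T-P_0=(u_2-u_1)/Q$. Therefore
\[
Q=\frac{u_2-u_1}{c-c_1},\qquad s=Q(c_1-Q)-u_1 .
\]
For $\gamma=\sqrt3$, $u_1=0.0002$ and $u_2=1$ we get $Q\approx0.4285$, $P_0\approx0.5717$ and $s\approx0.2448$. Since $P_0>Q$, the upper sign applies, and $T_1^+\approx1.155+0.523=1.678$. This agrees with Table~I of \cite{S16}.

Next take $\gamma^2=11$, $u_1=0.001$ and $u_2=1$, values allowed in \cite{S16}, and consider (\ref{odd}) with $n=1$ and the lower sign. We may use $P_0\in(u_1,c_1/2]$ as the unknown, with $s=(1-P_0)(P_0-u_1)$. The equation becomes
\[
\rho^2P_0=(c+R)/2 .
\]
Its right side stays between $10.9$ and $11$, because $c=122/11$, $R^2=(120/11)^2-4s$ and $0<4s<1$. Table~\ref{tab} shows that the left side passes from above this range to below it and back. So there are at least two roots. By Theorem~\ref{thm:main} they give two different extremals $XYXY$, both labeled $T_3^-$, as announced in Remark~\ref{rem:unique}.

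\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Two Roots on the Same Branch}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$P_0$ & $0.1$ & $0.25$ & $0.5$\\ \hline
$s$ & $0.0891$ & $0.18675$ & $0.2495$\\ \hline
$\rho^2P_0$ (rounded) & $14.61$ & $9.99$ & $12.44$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Each extremal of Problem~\ref{problem} is the radial motion of a planar oscillator that is stiff in two opposite quadrants and soft in the other two. The argument of the identity (\ref{phase}) gives the times between switchings. Its modulus gives the growth law (\ref{growth}), which is the content of both transcendental equations of \cite{S16}. Proposition~\ref{prop:rule} and Lemma~\ref{lem:energies} make no use of the endpoints, so they also apply to other minimum-time problems for (\ref{system}) with positive bounded stiffness, such as the fixed-energy problem of \cite{S16b}.

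\end{document}
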